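# EDGE EXCHANGEABLE MODELS INVARIANT UNDER NONRESPONSE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edge exchangeable models treat interactions as the statistical units, but whether an interaction is recorded often depends on the individuals involved in it. We determine the edge exchangeable networks whose distribution is unaffected by such nonresponse. For interactions of any size, they are characterized by a linear preferential attachment rule together with a balance condition. When no individual appears twice in the same interaction, the invariance forces the degree distribution to converge, with no moment or regularity assumptions, and for blip-free networks the limit is a power law with exponent between 1 and 2. In the undirected case we construct all such blip-free networks as products of stable Poisson weights with an exchangeable array. For binary interactions these are graphon modulations of the Hollywood model and of a bipartite counterpart, supplemented by isolated edges or leaves.

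## 1. Introduction

A model for network data has to survive the way in which the data are collected. Crane and Dempsey (2016) argue on these grounds that networks of emails, collaborations and movies should be modeled as edge exchangeable, so that a random sample of interactions behaves like the population it comes from.

Interactions, however, rarely go missing independently of one another. One employee deletes most of her email, another keeps all of it, and a third is not in the study. Even when edges are the units of sampling, vertices are the units of nonresponse. The recorded network remains edge exchangeable, but its law generally depends on the unknown distribution of response rates. This raises a question:

> *Which edge exchangeable networks have the same distribution after nonresponse as before, whatever the distribution of response rates?*

The Hollywood model of Crane and Dempsey has this property when $\theta=0$. For interactions of size one, that is, for random partitions, Ruzmaikina and Aizenman (2005) and Arguin (2007) show that there are essentially no other examples. With two or more participants, overlapping interactions go missing together and the class of solutions becomes nonparametric.

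We characterize this class in Theorem 3.1. Theorem 4.1 shows that the degree behavior of the Hollywood model, which edge exchangeability merely permits, is a consequence of the additional symmetry. Theorem 5.2 gives an explicit representation. Section 6 discusses earlier work and Section 7 contains the proofs.

## 2. Nonresponse in interaction data

**2.1. Edge exchangeable networks.** Fix $k\ge1$. An interaction is an ordered $k$-tuple of vertices, whose entries we call *roles*. A network $\mathcal Y$ is a sequence of interactions $X_1,X_2,\ldots$ taken up to renaming of vertices. We name the vertices $1,2,\ldots$ in order of appearance and write $\mathcal Y_n$ for the first $n$ interactions. An undirected network is treated by ordering each interaction uniformly at random.

Let $m_i(v)$ be the number of roles of $v$ in $X_i$, and let $D_n(v)=\sum_{i\le n}m_i(v)$ be its degree. The network has *no repeated roles* if all $m_i(v)\le1$. It is *blip-free* if every vertex occurs in more than one interaction.

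The network is *edge exchangeable* if its law is invariant under permutation of the interactions. The same definition applies when the vertices carry marks. After giving the vertices independent uniform tags, de Finetti's theorem makes the interactions conditionally i.i.d. from a random *directing measure* $\mu$. In the blip-free case $\mu$ is a discrete distribution $f$ (Crane and Dempsey, 2016, Theorem 4.2).

**2.2. Response invariance.** Let $Q\ne\delta_0$ be a distribution on $[0,1]$. Independently of $\mathcal Y$, give the vertices i.i.d. *propensities* $q_v\sim Q$. Each role of $v$ is reported with probability $q_v$, and an interaction is recorded when all its roles are reported. Thus the $X_i$ are kept conditionally independently with probabilities $q(X_i)=\prod_vq_v^{m_i(v)}$. The recorded interactions, in their original order, form the network $\mathcal Y^Q$.

**Definition 2.1** (Response invariance). *An edge exchangeable network $\mathcal Y$ is* response invariant *if, for every $Q\neq\delta_0$, the network $\mathcal Y^Q$ is almost surely infinite and $\mathcal Y^Q=_{\mathcal D}\mathcal Y$.*

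A point mass $Q$ gives edge sampling, and a Bernoulli $Q$ gives vertex sampling. In general, $\mathcal Y^Q$ is infinite exactly when $Z=\int q\,d\mu>0$, and it is then directed by $q\mu/Z$. If $Z>0$ a.s., then for bounded functions $\Phi$ of the marked network,

$$E\{\Phi(\mathcal Y_n^Q)\}=E\{\Phi(\mathcal Y_n)W_n\},\qquad W_n=Z^{-n}\prod_vq_v^{D_n(v)}.\tag{1}$$

**Remark 2.2.** Fixing $k$ loses nothing. If sizes may vary, take $Q=\delta_c$ and let $c\downarrow0$. The first two recorded interactions have equal size with probability tending to one. Invariance therefore forces a common size, on which we can condition.

## 3. Characterization of response invariant networks

**Theorem 3.1.** *An edge exchangeable network $\mathcal Y$ is response invariant if and only if its vertices can be marked with random* indices *$\alpha_v>0$ so that the marked network is edge exchangeable and the following hold.*

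*(i) All interactions carry the same multiset of $k$ indices, called the* profile.

*(ii) With $\mathcal F_n$ generated by $\mathcal Y_n$ and its indices, every vertex $v$ of $\mathcal Y_n$ satisfies*

$$E\{m_{n+1}(v)\mid\mathcal F_n\}=\frac{D_n(v)-\alpha_v}{n}.\tag{2}$$

*In that case nonresponse preserves the law of the indexed network. Moreover, given the indexed network $\mathcal Y^Q$, the propensities of its vertices are independent, with laws proportional to $q^{\alpha_v}Q(dq)$.*

Rule (2) fixes how often each vertex is expected to return, but it does not specify which vertices return together. It also fixes the rate of new arrivals. Let $a$ occur $k_a$ times in the profile, and let $V_n(a)$ count the vertices of index $a$ in $\mathcal Y_n$. Their degrees add up to $nk_a$, so summing (2) gives

$$E(\text{number of roles in }X_{n+1}\text{ held by new vertices of index }a\mid\mathcal F_n)=\frac{aV_n(a)}n.\tag{3}$$

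The Hollywood model with parameter $(\alpha,\theta)$ fills successive roles by the $(\alpha,\theta)$ Chinese restaurant process. With $k$ roles per interaction, the left side of (2) is $k(D_n(v)-\alpha)/(\theta+kn)$, and the theorem applies when $\theta=0$.

The last assertion of the theorem has a statistical reading. Among vertices of the same index, the recorded network contains no information about who is a poor respondent.

## 4. Sparsity and power law

Write $v(\mathcal Y_n)$ for the number of vertices, $d_j(\mathcal Y_n)$ for the proportion with degree $j$, and $x^{\uparrow j}=x(x+1)\cdots(x+j-1)$. Following Crane and Dempsey, we call the network *sparse* if $n/v(\mathcal Y_n)^k\to0$.

**Theorem 4.1.** *Let $\mathcal Y$ be response invariant with no repeated roles, and let $\alpha$ be the largest index in its profile. Then $0<\alpha\le1$ and, almost surely,*

$$\frac{v(\mathcal Y_n)}{n^\alpha}\to S\in(0,\infty),\qquad d_j(\mathcal Y_n)\to\frac{\alpha(1-\alpha)^{\uparrow(j-1)}}{j!},\quad j\ge1.$$

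*The network is sparse exactly when $\alpha>1/k$. It is blip-free exactly when $\alpha<1$, and the limiting degree distribution is then a power law with exponent $1+\alpha\in(1,2)$.*

Deleting the interactions with repeated roles commutes with nonresponse. The theorem therefore applies to what remains of any response invariant network after this deletion, provided that the remainder is a.s. infinite.

## 5. The cascade model

**5.1. Construction.** In the language of movies, the general model has to allow for troupes whose members always appear together, and for actors who appear only when certain others do. We organize these relationships with addresses.

Fix a profile with entries in $(0,1)$. A *color* is a pair $\gamma=(a,s)$, where the index $a$ occurs in the profile and $1\le s\le k$. *Addresses* are defined by recursion on the index. An address is a triple $u=(A,\gamma,i)$, where $i\ge1$ is its *rank* and its *parent set* $A$ is a finite, possibly empty, closed set of addresses with indices smaller than that of $\gamma$. A set of addresses is *closed* if it includes the parent set of each of its members.

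An address of color $(a,s)$ stands for $s$ vertices of index $a$. The addresses with a given $(A,\gamma)$ form a *family*. A *cast* is a closed set of addresses whose vertices carry exactly the profile. An *embedding* of a closed set is an injection $g$ into the addresses such that $g(A,\gamma,i)$ always lies in the family $(gA,\gamma)$. An array $\xi=(\xi_e)$ of nonnegative random variables indexed by casts is *exchangeable* if $(\xi_{ge})=_{\mathcal D}(\xi_e)$ for every embedding $g$ of the whole address set.

Independently for each family, take the arrival times $\Gamma_1<\Gamma_2<\cdots$ of a unit rate Poisson process and put

$$w_{(A,\gamma,i)}=\Gamma_i^{-1/a},\qquad\gamma=(a,s).\tag{4}$$

**Definition 5.1** (Cascade model). *Let $\xi$ be exchangeable and independent of $w$. The* cascade model *is the undirected network whose interactions are conditionally i.i.d. from*

$$f(e)\ \propto\ \xi_e\prod_{u\in e}w_u,\qquad e\text{ a cast},\tag{5}$$

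*where the sum of the right side is required to be a.s. positive and finite.*

**Theorem 5.2.** *An undirected, blip-free, edge exchangeable network with no repeated roles is response invariant if and only if it is a mixture, over profiles, of cascade models.*

We make no claim that $\xi$ is unique.

**5.2. Binary networks.** For $k=2$ the theorem leaves two types.

*Profile $\{a,a\}$.* All parent sets are empty. There is a core with $f(\{i,j\})\propto w_iw_j\xi_{ij}$, and there are isolated edges with weights $w_i'\xi_i'$. The array $(\xi_{ij})$ is an ordinary exchangeable array, hence generated by a random weighted graphon (Aldous, 1981). Taking $\xi_{ij}=1$ and $\xi_i'=0$ gives the $(a,0)$ Hollywood model without loops. Other choices add communities or latent geometry and leave the limiting degree distribution unchanged.

*Profile $\{a,b\}$ with $a<b$.* The network is bipartite. A vertex $i$ of index $a$ is joined to shared vertices of index $b$ with weights $w_iw_j'\xi_{ij}$, and to its own leaves, also of index $b$, with weights $w_iw_{ij}\xi_{ij}'$.

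**Remark 5.3.** Invariance under a single $Q$ never suffices for $k=2$. Write $\|q\|_a=(Eq^a)^{1/a}$. Given $Q$ and $0<b<b'<1$, choose $a\in[b,b']$ with $\|q\|_a^2=\|q\|_b\|q\|_{b'}$. Take the disjoint union of independent weight arrays $w_iw_j$ and $w_i'w_j''$ with profiles $\{a,a\}$ and $\{b,b'\}$. By Section 7.4, this $Q$ multiplies both arrays by the same constant in law, so it preserves the network.

The equality of constants cannot hold for all $Q$. Bernoulli laws would give $2/a=1/b+1/b'$, and expansion around a point mass would give $2a=b+b'$. When it fails, the odds between the two components change in law.

## 6. Discussion of other approaches

**6.1. Quasi-stationary particle systems.** Arguin (2007), building on Ruzmaikina and Aizenman (2005), proves that a nontrivial proper mass partition invariant under a suitable i.i.d. reweighting is a mixture of Poisson–Dirichlet $(\alpha,0)$ laws. This settles the blip-free case $k=1$. It also settles the vertex components models, in which $f$ is assumed to factor over vertices. Arguin and Aizenman (2009, Theorem 1.9) add that an overlap matrix carried by independently reweighted particles is exchangeable and conditionally independent of the weights. In our problem no vertex weights are given, and constructing them from $f$ is a main step.

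One may instead regard the interactions as particles, with overlap given by the number of shared vertices. The structure theorems for correlated reweighting assume invariance for higher powers of the overlap (Arguin and Aizenman, 2009) or the full Ghirlanda–Guerra identities (Panchenko, 2013, 2015), and they yield ultrametric structure. This fails already for the Hollywood model, as the edges $\{1,2\},\{2,3\},\{3,4\}$ show.

The closest analog of Theorem 5.2 is due to Panchenko (2015). There a Ruelle (1987) cascade on a tree is independent of an array that is hierarchically exchangeable in the sense of Austin and Panchenko (2014). We also borrow two techniques from this literature. Section 7.1 adapts the perturbation method of Aizenman and Contucci (1998) and Ghirlanda and Guerra (1998). Section 7.2 adapts the repeated differentiation argument of Panchenko (2013).

**6.2. Vertex sampling.** Bernoulli vertex sampling is the scheme associated with graphex models (Veitch and Roy, 2019). Starr, Vermesi and Wei (2012) study partitions invariant under this scheme alone, a class much larger than the Poisson–Dirichlet mixtures. Products of Poisson weights with a block matrix were proposed as a model by Herlau, Schmidt and Mørup (2016). Theorem 5.2 derives a form of this kind from an invariance principle.

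**6.3. Preferential attachment.** Bloem-Reddy and Orbanz (2017) consider graphs in which the roles are filled one at a time by linear preferential attachment, and relate the edge exchangeable ones to Gibbs partitions. Those networks factor over vertices. Rule (2) constrains only the vertex marginals, which leaves room for the array $\xi$.

## 7. Proof of main theorems

### 7.1. Proof of Theorem 3.1: necessity

Bernoulli$(1/2)$ propensities vanish on any given finite set of vertices with positive probability, while $Z>0$ a.s. Hence, almost surely,

$$\text{the interactions avoiding any finite set of vertices have positive frequency.}\tag{6}$$

For an integer $T\ge9$, mark each vertex with independent Gamma$(T,1)$ variables $G_v^1,\ldots,G_v^{2k}$. For $\lambda\in\Lambda=\prod_{j=1}^{2k}[2j,2j+1]$ use the propensities $q_v=\exp(-\sum_j\lambda_jG_v^j)$. We obtain the indices from these marks as $T\to\infty$.

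*Step 1: choice of $\lambda$.* Let $H^j(X)$ be the sum of $G^j$ over the roles of $X$. Write $\langle\cdot\rangle_\lambda$ and $\operatorname{var}_\lambda$ for mean and variance under the probability measure proportional to $e^{-\lambda\cdot H}\mu$.

The function $t\mapsto\langle\lambda\cdot H\rangle_{t\lambda}$ is nonincreasing and $E\langle H^j\rangle_0=kT$. So $E\langle H^j\rangle_\lambda\le CT$ on $\Lambda$, with $C$ depending only on $k$. Since $\partial\langle H^j\rangle_\lambda/\partial\lambda_j=-\operatorname{var}_\lambda(H^j)$, we get $\int_\Lambda E\operatorname{var}_\lambda(H^j)\,d\lambda\le CT$. We can therefore choose $\lambda=\lambda(T)\in\Lambda$ such that, for all $j$,

$$E_TH^j(X_1)\le CT,\qquad E_T\{H^j(X_1)-H^j(X_2)\}^2\le4kCT.\tag{7}$$

Here $E_T$ refers to the recorded network with its marks. By invariance, its unmarked law is that of $\mathcal Y$.

*Step 2: integration by parts.* Define $\beta_v^j$ by

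$$1+\lambda_j\beta_v^j=(T-1)/G_v^j.\tag{8}$$

Fix $j$, a possible value $y$ of $\mathcal Y_n$, and a vertex $v$ of $y$. Put $g=G_v^j$ and $\beta=\beta_v^j$. In the original network, let $E'$ denote integration over $g$ with $\mathcal Y$ and all other marks fixed.

Sorting interactions by the number of roles of $v$ gives $Z=\sum_{r=0}^kz_rq_v^r$, where the $z_r$ do not involve $g$ and $z_0>0$ by (6). Thus $W_n$ is smooth and bounded in $g$, with

$$\partial_gW_n=-\lambda_j\{D_n(v)-n\bar m\}W_n,\qquad\bar m=Z^{-1}\sum_rrz_rq_v^r.$$

Note that $\bar m$ is the mean number of roles of $v$ under $q\mu/Z$. The Gamma density has logarithmic derivative $\lambda_j\beta$. Let $\psi$ be a smooth compactly supported function of the $\beta$-marks of $y$, or let $\psi=\beta$. Integration by parts has no boundary terms and gives

$$E'[W_n\psi\{D_n(v)-n\bar m-\beta\}]=-\frac1{T-1}E'\Big[W_n(\beta+\lambda_j^{-1})^2\frac{\partial\psi}{\partial\beta}\Big].\tag{9}$$

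Take $\psi=\beta$, for which all terms are finite. The bounds $|D_n(v)-n\bar m|\le kn$, $kn|\beta|\le\beta^2/4+k^2n^2$ and $(\beta+\lambda_j^{-1})^2/(T-1)\le\beta^2/4+1$ yield $E'(W_n\beta^2)\le2(k^2n^2+1)E'W_n$. By (1),

$$E_T\{(\beta_v^j)^2;\ \mathcal Y_n=y\}\le2(k^2n^2+1).\tag{10}$$

For compactly supported $\psi$, (9) and (1) give

$$E_T[\psi\{D_n(v)-nm_{n+1}(v)-\beta_v^j\};\ \mathcal Y_n=y]=O(1/T).\tag{11}$$

*Step 3: the limit.* By (10), there is a subsequence along which $\lambda(T)$ converges to some $\lambda\in\Lambda$ and the $\beta$-marked $\mathcal Y_n$ converges in law for every $n$. The limit is an edge exchangeable marking of $\mathcal Y$. By (10) the integrands in (11) are uniformly integrable, so in the limit

$$\beta_v^j=D_n(v)-nE\{m_{n+1}(v)\mid\mathcal Y_n\text{ and its marks}\}.$$

The right side does not depend on $j$. Call it $\alpha_v$. This proves (2).

By (8) and the first bound in (7), $1+\lambda_j\alpha_v>0$ a.s. for the vertices of $X_1$, and hence for all vertices. By the second bound, the rational function

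$$R(x)=\sum_v\frac{m_1(v)-m_2(v)}{1+x\alpha_v}$$

vanishes a.s. at the $2k$ distinct points $\lambda_j$. Its numerator has degree at most $2k-1$, so $R\equiv0$. Expanding at zero shows that the indices of $X_1$ and $X_2$ have the same power sums, and so form the same multiset. Exchangeability gives (i).

Finally, (3) follows from (i) and (ii) whatever the sign of $a$, so every index is nonnegative. If $0$ were in the profile, no vertex of index $0$ would arrive after $X_1$. Every interaction would then meet $X_1$, contrary to (6). ∎

### 7.2. Proof of Theorem 3.1: sufficiency

Applying (2) at the first appearance of $v$ gives $\alpha_v\le k$. Fix $0<\varepsilon<1$, put $h_v=\log(q_v\vee\varepsilon)$, and let $H(X)$ be the sum of $h$ over the roles of $X$.

Let $P_t$ be the law of the indexed network with conditionally independent marks $q_v$ having laws proportional to $e^{t\alpha_vh}Q$. Let $R_t$ be obtained from $P_0$ by multiplying the directing measure by $e^{tH}$ and normalizing. We claim that $P_t=R_t$.

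For a bounded function $\Phi$ of the first $n$ marked interactions, define

$$L\Phi=\Phi\cdot\Big\{\sum_{i\le n}H(X_i)-nH(X_{n+1})\Big\}.$$

Direct differentiation gives $\frac d{dt}R_t(\Phi)=R_t(L\Phi)$.

Let $\bar h(x)$ be the mean of $h$ under the law proportional to $e^{xh}Q$. Under $P_t$, the marks of $\mathcal Y_n$ are independent of the subsequent indexed network given $\mathcal F_n$. By (2) and (3), the conditional mean of $nH(X_{n+1})$ given the marked $\mathcal Y_n$ is therefore

$$\sum_{v\in\mathcal Y_n}\big[\{D_n(v)-\alpha_v\}h_v+\alpha_v\bar h(t\alpha_v)\big].$$

It follows that

$$P_t(L\Phi)=P_t\Big(\Phi\sum_{v\in\mathcal Y_n}\alpha_v\{h_v-\bar h(t\alpha_v)\}\Big)=\frac d{dt}P_t(\Phi).$$

Put $K=2k|\log\varepsilon|$, so that $\|L^r\Phi\|_\infty\le K^rn^{\uparrow r}\|\Phi\|_\infty$. If $P_s=R_s$, iterating the two differential equations gives

$$|P_t(\Phi)-R_t(\Phi)|\le2\|\Phi\|_\infty(K|t-s|)^r\,n^{\uparrow r}/r!.$$

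This tends to zero as $r\to\infty$ when $|t-s|<1/K$. The radius does not depend on $n$, so finitely many steps from $P_0=R_0$ give $P_1=R_1$.

Now let $\varepsilon\downarrow0$. On $\{Z=0\}$ the measure $\mu$ and its tilts are concentrated on $\{q=0\}$. Hence

$$\operatorname{pr}(Z>0)\ge R_1\{q(X_1)>0\}=P_1\{q(X_1)>0\}\to1,$$

where the limit uses $\alpha_v>0$. So $Z>0$ a.s., and the tilted directing measures converge a.s. in total variation to $q\mu/Z$. The mark laws under $P_1$ converge in total variation to those proportional to $q^{\alpha_v}Q(dq)$. Passing to the limit in $P_1=R_1$ proves invariance and the final assertions. ∎

### 7.3. Proof of Theorem 4.1

We extend the usual martingale argument for the Chinese restaurant process.

**Lemma 7.1.** *Let $0<a\le1$ and $B\ge0$. Suppose that $(V_n)$ is adapted, $1\le V_1\le k$, and $\Delta_n=V_{n+1}-V_n\in[0,k]$ satisfies*

$$aV_n\le nE(\Delta_n\mid\mathcal F_n)\le aV_n+B.$$

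*Then $V_n/n^a$ converges a.s. to a strictly positive limit with finite moments of all orders.*

*Proof.* Put $U_n=V_n+B/a$ and $\psi_p(x)=x(x+k)\cdots(x+(p-1)k)$. By convexity, $\psi_p(x+\Delta)-\psi_p(x)\le p\Delta\psi_p(x)/x$ for $0\le\Delta\le k$. Thus $\psi_p(U_n)/\prod_{i<n}(1+pa/i)$ is a nonnegative supermartingale. The case $p=1$ gives convergence, and Fatou's lemma gives the moments.

The conditional means of the bounded increments have infinite sum, so $V_n\to\infty$ a.s. When $V_n>k$,

$$\frac1{V_n-k}-\frac1{V_{n+1}-k}\ge\frac{\Delta_n}{(V_n-k)V_n}.$$

From the first time that $V_n>k$, the process $(V_n-k)^{-1}/\prod_{2\le i<n}(1-a/i)$ is therefore a nonnegative supermartingale. It is a.s. bounded, so the limit of $V_n/n^a$ is positive. ∎

Condition on the profile. With no repeated roles, (2) is the probability that $v$ occurs in $X_{n+1}$, and so $\alpha_v\le1$. For each $a$ in the profile, (3) and Lemma 7.1 give $V_n(a)/n^a\to S_a\in(0,\infty)$. Vertices with index below $\alpha$ are thus negligible, and $S=S_\alpha$.

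Let $M_{n,j}$ count the vertices of index $\alpha$ with degree at least $j$. We show by induction that $M_{n,j}/n^\alpha\to St_j$, where $t_1=1$ and $t_{j+1}=(1-\alpha/j)t_j$. By (2),

$$M_{n+1,j+1}-M_{n,j+1}=\frac{j-\alpha}n(M_{n,j}-M_{n,j+1})+\epsilon_{n+1},$$

where $\epsilon_{n+1}$ is a martingale difference with conditional variance at most $kjV_n(\alpha)/n$. Since $\sum n^{-1-\alpha}<\infty$, the series $\sum\epsilon_n/n^\alpha$ converges a.s. The a.s. bounded sequence $x_n=M_{n,j+1}/n^\alpha$ satisfies

$$x_{n+1}-x_n=\frac{(j-\alpha)St_j-jx_n+o(1)}n+\frac{\epsilon_{n+1}}{(n+1)^\alpha}.$$

Adding the tail of the convergent series to $x_n$ removes the last term, and the resulting linear recursion converges to $St_{j+1}$. Hence $d_j(\mathcal Y_n)\to t_j-t_{j+1}=\alpha(1-\alpha)^{\uparrow(j-1)}/j!$. For $\alpha<1$ this is asymptotic to $\alpha j^{-1-\alpha}/\Gamma(1-\alpha)$.

The sparsity criterion follows from $v(\mathcal Y_n)\sim Sn^\alpha$. By (2), a vertex of index $1$ never returns. A vertex of index $a<1$ returns at step $n+1$ with conditional probability at least $(1-a)/n$, and so returns infinitely often. ∎

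### 7.4. Proof of Theorem 5.2: sufficiency

We begin with an observation on ranking. Let weights $w_u'\ge0$ be independent of an exchangeable $\xi$ and independent between families. Suppose that the nonzero weights in each family, once ranked, have the law (4). Define an embedding recursively by letting $g(A,\gamma,i)$ be the address with the $i$th largest weight in the family $(gA,\gamma)$.

The families selected at index $a$ are distinct and depend only on weights of smaller index. So $(w'_{gu})$ has the law of $w$. Because $g$ is a function of $w'$, the array $(\xi_{ge})$ is independent of $w'$ and has the law of $\xi$. Also, $g$ maps the casts bijectively onto those with $\prod_{u\in e} w_u'>0$. Thus $w'$ may replace $w$ in (5) without changing the law of the weighted network.

Now let $q_u$ be the product of the propensities of the vertices at an address $u$ of color $(a,s)$, so that $Eq_u^a=\|q\|_a^{as}$. The points (4) form a Poisson process with intensity $ax^{-a-1}dx$. By the marking and mapping theorems, the observation applies to $w_u'=w_uq_u/\|q\|_a^s$. After nonresponse, a cast $e$ has weight

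$$\xi_e\prod_{u\in e}w_uq_u=\Big(\prod_{a\in\text{profile}}\|q\|_a\Big)\,\xi_e\prod_{u\in e}w_u',$$

where the profile is counted with multiplicity. The first factor is a positive constant and disappears on normalizing. Cascade models, and hence their mixtures, are response invariant. ∎

### 7.5. Proof of Theorem 5.2: necessity

Take indices from Theorem 3.1 and condition on the profile, which preserves exchangeability, (i) and (ii). The indices lie in $(0,1)$ by Theorem 4.1. The network is directed by a distribution $f$ on $k$-sets of indexed vertices.

In this section an *edge* is a set $e$ with $f(e)>0$, and $f_A=\sum_{e\supseteq A}f(e)$. All functions of $f$ are measurable, may depend on the indices, and are unaffected by renaming vertices.

*Step 1: rescaling one vertex.* For $c>0$ put

$$f^{v,c}(e)=\frac{c^{\mathbf 1(v\in e)}f(e)}{1+(c-1)f_v}.$$

This operation preserves the edges and the indices.

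**Lemma 7.2.** *For every $\Psi\ge0$,*

$$E\sum_v\Psi(f^{v,c};v)=E\sum_vc^{\alpha_v}\Psi(f;v).$$

*Proof.* Let the propensities equal $c$ with probability $\delta$ and $1$ otherwise. If $c>1$, divide both values by $c$, which does not affect $W_n$. For bounded $\Phi$ depending on the indexed $\mathcal Y_n$, (1) and the last assertion of Theorem 3.1 give

$$E(\Phi W_n\mid q_1=c)=E\{\Phi c^{\alpha_1}/(1-\delta+\delta c^{\alpha_1})\}.$$

As $\delta\downarrow0$, $Z$ converges in conditional probability to $1+(c-1)f_1$, and it stays bounded away from zero. Hence

$$E[\Phi\,c^{D_n(1)}\{1+(c-1)f_1\}^{-n}]=E(\Phi c^{\alpha_1}).$$

The left side is $E\sum_v\int\Phi\,\mathbf 1(v\text{ fills the first role})\,d(f^{v,c})^{\otimes\infty}$, with roles ordered at random. The right side is the same expression with $f$ in place of $f^{v,c}$ and a factor $c^{\alpha_v}$. These two finite measures agree on every $\mathcal Y_n$, and so on the infinite network.

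By the law of large numbers, the infinite network determines its directing distribution and first vertex up to renaming. The first role is $v$ with probability $f_v/k$. Taking $\Phi=k\Psi(f;1)/f_1$ proves the lemma. ∎

Suppose that $E\sum_v\Psi<\infty$, that rescaling preserves $\{\Psi>0\}$, and that on this set $\partial\log\Psi(f^{v,c};v)/\partial\log c$ is uniformly bounded, with value $\ell$ at $c=1$. Differentiating the lemma gives

$$E\sum_v\Psi\cdot(\ell-\alpha_v)=0.\tag{12}$$

The same holds when $\Psi$ has further arguments, such as vertices or edges, that are also summed over.

*Step 2: units and families.* Let $\operatorname{cl}(u)$ be the intersection of all edges containing the vertex $u$. Call two vertices *twins* if they lie in the same edges.

Sum $\Psi=f_u$ over the pairs with $v\in\operatorname{cl}(u)$, $\alpha_v=a$ and $\alpha_u=b$, taking either only twins or only non-twins. Rescaling $v$ gives $\ell=1-f_v$, and rescaling $u$ gives $\ell=1-f_u$. Subtracting the two instances of (12),

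$$(b-a)\,E\sum f_u=E\sum f_u(f_v-f_u).$$

For twins $f_v=f_u$, and otherwise $f_v>f_u$. So twins have equal indices, and the other members of $\operatorname{cl}(u)$ have smaller indices than $u$.

Call the twin classes *units*. The color of a unit $u$ is its index and size, and its parent set is $\operatorname{cl}(u)\setminus u$. Rescaling a unit means rescaling any one of its vertices. After division by the size, (12) applies to sums over units.

A *face* is a subset $A$ of an edge such that $\operatorname{cl}(v)\subseteq A$ for all $v\in A$. Edges, parent sets and the empty set are faces. For a face $A$, let $U(A,\gamma)$ consist of the units $u$ of color $\gamma$, disjoint from $A$, for which $A\cup u$ is a face. The *family* $F(A,\gamma)\subseteq U(A,\gamma)$ consists of those whose parent set is exactly $A$.

*Step 3: construction of the weights.*

**Lemma 7.3.** *On a set of distributions $f$ that has probability one and is preserved by rescaling, there are numbers $\kappa_A(f)\in(0,\infty)$, indexed by faces, with the following properties.*

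*(a) $\kappa_A(f^{v,c})=c^{\mathbf 1(v\in A)}\kappa_A(f)/\{1+(c-1)f_v\}$.*

*(b) $E\sum_Af_A(\kappa_A/f_A)^p<\infty$ for all $p\ge1$.*

*(c) Each nonempty set $U(A,\gamma)$ or $F(A,\gamma)$, with $\gamma=(a,s)$, is infinite. The $i$th largest of the numbers $\kappa_{A\cup u}$ over its members $u$ is asymptotic to a positive finite multiple of $i^{-1/a}$.*

*Proof.* We use downward induction on $|A|$, starting from $\kappa_e=f(e)$ for edges. Suppose that faces with more than $r$ vertices have been treated, where $r<k$. Fix $\gamma=(a,s)$, and let $\mathcal U(A)$ stand for either $U(A,\gamma)$ or $F(A,\gamma)$.

Draw $e_1,\ldots,e_n$ from $f$ and fix $r$ of their $nk$ roles. Let $\mathcal E$ be the event that these roles are filled by a face $A$ of size $r$, and that some unit in $\mathcal U(A)$ misses all the $e_i$. If $\mathcal E$ has positive probability, condition on it. Let $\rho_u\propto\kappa_{A\cup u}$ be the probability distribution on the units in $\mathcal U(A)$ that miss all the $e_i$. It is well defined by (b) with $p=1$.

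Sample units independently from $\rho$. Let $\Pi_m$ be the partition generated by the first $m$ draws, and let $V_m$ be its number of blocks. The probability of $\mathcal E$ together with a given partition having block sizes $m_1,m_2,\ldots$ is the expected sum of $\prod_if(e_i)\prod_l\rho_{u_l}^{m_l}$, up to a constant for the orderings, over admissible edges and distinct units. By (a), rescaling $u_l$ gives $\ell=m_l-m\rho_{u_l}-nf_{u_l}$. So (12) yields

$$mE(\rho_{u_l}\mid\Pi_m)=m_l-a-nE(f_{u_l}\mid\Pi_m).$$

Summing over $l$ and using $\sum_lf_{u_l}\le k$,

$$aV_m\le mE(V_{m+1}-V_m\mid\Pi_m)\le aV_m+nk.$$

By Lemma 7.1, $V_m/m^a$ has a positive limit $S$ with all moments finite. For i.i.d. sampling, $V_m\sim Sm^a$ a.s. implies that the ranked probabilities satisfy $\rho_{(i)}\sim\sigma i^{-1/a}$, with $\sigma=\{S/\Gamma(1-a)\}^{1/a}$ (Pitman, 2006, Lemma 3.11; Gnedin, Hansen and Pitman, 2007).

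First take $n=r$. If $u\in\mathcal U(A)$, then every vertex of $A$ lies in an edge missing $u$, because $A$ is a face disjoint from $u$. Given $f$, each face $A$ of size $r$ with $\mathcal U(A)\neq\emptyset$ therefore arises in the experiment with positive probability. Adding or changing finitely many terms does not affect the asymptotics of a ranked sequence of this form. This proves (c) for all such $A$ simultaneously.

Some $U(A,\gamma)$ is nonempty: choose an edge $e\supset A$ and a unit of smallest index in $e\setminus A$. Take the first such color in a fixed ordering and define

$$\kappa_A=\lim_{i\to\infty}i^{1/a}\times\big(i\text{th largest of }\kappa_{A\cup u},\ u\in U(A,\gamma)\big).$$

Apart from the common normalizing factor, rescaling $v\in A$ multiplies all these terms by $c$, and rescaling $v\notin A$ changes at most one. This proves (a), and shows that the set on which (c) holds is preserved by rescaling.

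For (b), take $n=1$ and write $R_A=\kappa_A/f_A$. For every face $A\subset e_1$ of size $r$, the set $U(A,\gamma)$ just chosen is infinite, so the experiment applies. With $\sigma_A$ the corresponding value of $\sigma$,

$$R_A\le\sigma_A\sum_{u\in U(A,\gamma)}\frac{f_{A\cup u}}{f_A}R_{A\cup u}.$$

The coefficients $f_{A\cup u}/f_A$ add up to at most $k$, and each face is of the form $A\cup u$ in at most $k$ ways. The Cauchy–Schwarz and Jensen inequalities give

$$E\sum_{|A|=r}f_AR_A^p=E\sum_{A\subset e_1,\,|A|=r}R_A^p\le\Big(E\sum_{A\subset e_1,\,|A|=r}\sigma_A^{2p}\Big)^{1/2}\Big(k^{2p}E\sum_{|A'|>r}f_{A'}R_{A'}^{2p}\Big)^{1/2}.$$

The first factor is finite because there are finitely many colors and sets of roles. The second is finite by induction. ∎

In each nonempty family $F(A,\gamma)$, let $w_u$ be proportional to $\kappa_{A\cup u}$, normalized so that the ranked weights satisfy $i^{1/a}w_{(i)}\to1$. By (a), rescaling a unit by $c$ multiplies its own weight by $c$ and leaves every other weight unchanged. Therefore

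$$\xi_e=\frac{f(e)}{\kappa_\emptyset\prod_{u\subseteq e}w_u}$$

is unchanged by every rescaling. Put $\xi_e=0$ when $e$ is not an edge. We now have the factorization (5), and it remains to find the joint law of the factors.

*Step 4: independence.* From now on let $\rho_u$ be $w_u$ divided by the total weight of its family. Independently in each nonempty family, sample an infinite sequence from $\rho$ and rank the units by order of appearance. Recursively, this gives each unit an address.

The set $O$ of occupied addresses is closed. By Lemma 7.3(c) it is a union of whole families. Every edge is a cast, and we put $\xi_e=0$ for casts not contained in $O$. Each occupied family carries the partition generated by its sample. Give each unoccupied family of index $a$ an independent $(a,0)$ Chinese restaurant partition.

Let $J$ be a finite closed set of addresses. A *placement* $\phi$ is an injection of $J$ into the units that preserves colors and parent sets. Its *record* $\Xi(\phi)$ lists the values $\xi_{\phi e}$ for casts $e\subseteq J$, and lists which families $F(\phi A,\gamma)$, for closed $A\subseteq J$, are nonempty. Records are unchanged by rescaling. For positive integers $\mathbf n=(n_u)_{u\in J}$ and a measurable set $B$ of records, put

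$$P_J(\mathbf n,B)=E\sum_\phi\mathbf 1\{\Xi(\phi)\in B\}\prod_{u\in J}\rho_{\phi u}^{n_u}\le1.$$

Let $u\in J$ belong to a family $F$ of index $a$, and let $n_F=\sum_{u'\in J\cap F}n_{u'}$. Rescaling $\phi u$ gives $\ell=n_u-n_F\rho_{\phi u}$. By (12), increasing $n_u$ by one multiplies $P_J$ by $(n_u-a)/n_F$. The partition probabilities $p_a$ of the $(a,0)$ Chinese restaurant process are positive and obey the same recursion. Hence

$$P_J(\mathbf n,B)=K_J(B)\prod_{F:\,F\cap J\ne\emptyset}p_{a(F)}(n_u:u\in J\cap F),\tag{13}$$

with $K_J(B)$ independent of $\mathbf n$. The definition of $P_J$ does not involve ranks, so $K_J$ is unchanged when $J$ and its records are transported by an embedding.

Call $J$ *initial* if it meets each family in an initial segment of ranks. In that case $P_J(\mathbf n,B)$ is the probability that $J\subseteq O$, that its record lies in $B$, and that the first $n_F$ draws in each family form a prescribed partition with block sizes $n_u$.

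Stop the draws in each family $F$ when block number $|J\cap F|$ appears. This happens a.s., both for our samples and for the Chinese restaurant process. Summing (13) over the stopped partitions gives

$$K_J(B)=\operatorname{pr}(J\subseteq O,\ \text{the record of }J\text{ lies in }B).\tag{14}$$

Thus, given $J\subseteq O$ and the record of $J$, the stopped partitions are independent stopped Chinese restaurant processes.

For any initial $J$, the set $O\cap J$ is also closed and initial. For each possible value $J'$, the event $O\cap J=J'$ says that $J'\subseteq O$ and that certain families with parent sets in $J'$ are empty. The latter is a condition on the record of $J'$. On this event the remaining partitions are the independent auxiliary ones, and $\xi_e=0$ for casts in $J$ not contained in $J'$.

Applying the preceding conclusion to each $J'$, and letting $J$ increase to the whole address set, shows that all the partitions are independent $(a,0)$ Chinese restaurant processes, jointly independent of $\xi$.

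The ranked frequencies of such a process have the law of $(\Gamma_i^{-1/a}/\sum_j\Gamma_j^{-1/a})_{i\ge1}$ (Pitman and Yor, 1997). Since $\Gamma_i/i\to1$, our normalization gives the ranked $w_u$ the law (4). Define weights in the unoccupied families from their frequencies in the same way. The weights are then independent between families and independent of $\xi$.

*Step 5: exchangeability.* Let $g$ be an embedding of the address set, let $e_1,\ldots,e_m$ be casts, and put $J=\bigcup_le_l$. Choose $N$ larger than all ranks in $J\cup gJ$. Enlarge $J$ to an initial set $J^+$ by adding all addresses of rank at most $N$ in the families that it meets. Enlarge $gJ$ to $(gJ)^+$ likewise. The added addresses belong to no parent set within these sets, so $g|_J$ extends to an embedding of $J^+$ onto $(gJ)^+$.

For Borel sets $B_l\subseteq(0,\infty)$, the event that $\xi_{e_l}\in B_l$ for all $l$ implies $J^+\subseteq O$, and similarly for the casts $ge_l$. By (14) and the invariance of $K_J$ under embeddings,

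$$\operatorname{pr}(\xi_{e_l}\in B_l\text{ for all }l)=\operatorname{pr}(\xi_{ge_l}\in B_l\text{ for all }l).$$

These probabilities determine the law of a nonnegative array, so $\xi$ is exchangeable. The ranking observation of Section 7.4 now puts the weights in decreasing order and identifies the network as a cascade model. ∎
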